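\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{bound}{Bound}
\newtheorem{remark}{Remark}
\newcommand{\p}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{On the Nair--Wang 3-receiver broadcast channel:
short proofs and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nair and Wang studied a broadcast channel in which two binary
skew-symmetric receivers decode two messages, and a third receiver,
behind a binary symmetric channel with crossover probability $p$,
decodes one of them. They evaluated the superposition inner bound,
separated it from the standard outer bound, and asserted that it is the
capacity region for every $p\in[0,\frac12]$. The last assertion is
false: for $0.21\le p\le0.225$, coding over pairs of inputs achieves
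rates outside the inner bound. We give short proofs of their other two
results, without the plots used in the original. We also show, by the
known less noisy argument, that the inner bound is tight and the outer
bound is not when $\frac{5-\sqrt5}{10}\le p<\frac12$. Tightness is left
undecided on two intervals, one of which contains $p=\frac14$.
\end{abstract}

\section{Introduction}

K\"orner and Marton \cite{km} proved that superposition coding is optimal
for two receivers with degraded message sets. For three receivers it is
optimal in some cases \cite{dt,ne}, but not in general \cite{ne,ny}. This
paper concerns the case where $Y_1$ and $Y_2$ must recover two messages
$(M_0,M_1)$ and $Y_3$ must recover only $M_0$. Nair and Wang \cite{nw}
compared the following two sets of nonnegative rate pairs.

\begin{bound}[inner]\label{bd:in}
The pairs $(R_0,R_1)$ such that, for some $U\to X\to(Y_1,Y_2,Y_3)$ and
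for both $j=1,2$,
\begin{align*}
R_0&\le I(U;Y_3),\\
R_1&\le I(X;Y_j|U),\\
R_0+R_1&\le I(X;Y_j).
\end{align*}
\end{bound}

\begin{bound}[outer]\label{bd:out}
The pairs $(R_0,R_1)$ such that, for some
$(U_1,U_2)\to X\to(Y_1,Y_2,Y_3)$ and for both $j=1,2$,
\begin{align*}
R_0&\le I(U_j;Y_3),\\
R_0+R_1&\le I(U_j;Y_3)+I(X;Y_j|U_j),\\
R_0+R_1&\le I(X;Y_j).
\end{align*}
\end{bound}

On every discrete memoryless channel, Bound~\ref{bd:in} is achievable by
superposition coding \cite[Corollary~1]{ne}. This is the only coding
theorem that we quote. Taking $U_1=U_2=U$ shows that Bound~\ref{bd:out}
contains Bound~\ref{bd:in}.

The channel of \cite{nw} has binary input and outputs:
\begin{itemize}
\item $Y_1=1$ if $X=1$, and $Y_1$ is a fair bit if $X=0$;
\item $Y_2=0$ if $X=0$, and $Y_2$ is a fair bit if $X=1$;
\item $Y_3$ differs from $X$ with probability $p\in[0,\frac12]$,
whatever the value of $X$.
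\end{itemize}
All results below are for this channel. Logarithms are natural and $h$
is the binary entropy function. Put
\[
\rho=1-2p,\qquad C=h(\tfrac14)-\tfrac12\ln2=\tfrac34\ln\tfrac43,
\]
and, for $|t|\le1$,
\[
\phi(t)=\ln2-h(\tfrac{1-t}2),\qquad
\psi(t)=\tfrac14\phi(t)+\tfrac34\phi(\tfrac t3).
\]
Let $p_{\max}\approx0.184$ be the value of $p$ with $\phi(\rho)=C$, and
let $p_*=\frac{5-\sqrt5}{10}\approx0.2764$ be the value with
$\rho^2=\frac15$. Let $\cR_p$ be the set of rate pairs that satisfy, for
some $t\in[0,1]$,
\begin{equation}\label{eq:region}
R_0\le\phi(\rho t),\quad R_1\le C-\psi(t),\quad R_0+R_1\le C.
\end{equation}

The first theorem contains the evaluation and the separation given in
\cite{nw}.

\begin{theorem}\label{th:eval}
(a) For $0\le p\le p_{\max}$, both bounds equal the triangle
$R_0+R_1\le C$.

(b) For $p_{\max}<p\le\frac12$, Bound~\ref{bd:in} equals $\cR_p$.

(c) For $p_{\max}<p<\frac12$, Bound~\ref{bd:out} is strictly larger than
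Bound~\ref{bd:in}.
\end{theorem}

The main assertion of \cite{nw} is that Bound~\ref{bd:in} is the
capacity region for all $p$. We do not prove that assertion, because it
is false. The second theorem takes its place.

\begin{theorem}\label{th:cap}
(a) For $0\le p\le p_{\max}$ and for $p_*\le p\le\frac12$,
Bound~\ref{bd:in} is the capacity region.

(b) For $0.21\le p\le0.225$, the capacity region is strictly larger than
Bound~\ref{bd:in}.
\end{theorem}

The abstract of \cite{nw} announces a class of channels on which the two
bounds differ and the inner one is tight. Such a class does exist,
namely $p_*\le p<\frac12$. We do not decide tightness for
$p_{\max}<p<0.21$ or for $0.225<p<p_*$.

In \cite{nw}, Theorem~\ref{th:eval}(b) is reduced to a convexity
property in the style of Mrs.~Gerber's lemma \cite{wz}, and the last step
in verifying that property is a plot. Cheng \cite{cheng} later treated
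the property analytically on part of its domain ($t\le0.88$ in our
notation). We keep the idea of the reduction, and obtain the property on
the whole domain by comparing two power series. For
Theorem~\ref{th:eval}(c) we use the auxiliary variables of \cite{nw},
and replace a plot at $p=\frac14$ by a limit.

For $p\ge p_*$, Theorem~\ref{th:cap}(a) turns out to be an instance of
the less noisy case of \cite{dt} and \cite[Proposition~9]{ne}. We
identify the range of $p$ and include the short converse. The closest
precedent for Theorem~\ref{th:cap}(b) is due to Nair and Yazdanpanah
\cite{ny}, who improved on Bound~\ref{bd:in} for a product erasure
channel by passing to its two-letter extension. We apply that strategy
to the channel of \cite{nw}, for which we know of no earlier
counterexample.

\section{Evaluating the inner bound}

Call $t=\p(X=1)-\p(X=0)$ the \emph{bias} of $X$. At bias $t$ we have
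$H(Y_3)=\ln2-\phi(\rho t)$ and $I(X;Y_j)=I_j(t)$, where
\[
I_1(t)=h(\tfrac{1-t}4)-\tfrac{1-t}2\ln2,\qquad I_2(t)=I_1(-t).
\]
Apply the identity
\[
\sum_{\pm}a(1\pm u)\ln\big(a(1\pm u)\big)=2a\ln a+2a\phi(u)
\]
with $(a,u)=(\frac14,t)$ and $(a,u)=(\frac34,\frac t3)$. This gives
\begin{equation}\label{eq:avg}
\tfrac12\big(I_1(t)+I_2(t)\big)=C-\psi(t).
\end{equation}
The usual expansion of the binary entropy gives
\begin{equation}\label{eq:series}
\phi(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)},\quad
\psi(t)=\sum_{k\ge1}\frac{b_k\,t^{2k}}{2k(2k-1)},
\end{equation}
where $b_k=\frac14+\frac34\,9^{-k}$. Both functions are therefore even,
nonnegative, convex, and strictly increasing on $[0,1]$. In particular,
by \eqref{eq:avg}, every pair in either bound has $R_0+R_1\le C$.

\subsection{The range $0\le p\le p_{\max}$}

Here $\phi(\rho)\ge C$. Let $X$ be uniform, and let $U$ be $X$ passed
through an erasure channel with erasure probability $1-\alpha$. Then
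$I(U;Y_3)=\alpha\phi(\rho)\ge\alpha C$, $I(X;Y_j|U)=(1-\alpha)C$ and
$I(X;Y_j)=C$. As $\alpha$ ranges over $[0,1]$, Bound~\ref{bd:in} fills
the triangle. This proves Theorem~\ref{th:eval}(a).

\subsection{A convexity lemma}

\begin{lemma}\label{le:convex}
Let $0<\rho^2\le\frac79$. The function $\gamma$ defined on
$[0,\phi(\rho)]$ by $\gamma(\phi(\rho t))=\psi(t)$ is convex.
\end{lemma}

\begin{IEEEproof}
Since $\gamma$ is continuous, it suffices to show that its slope
$r(t)=\psi'(t)/(\rho\phi'(\rho t))$ is nondecreasing for $0<t<1$. We use
the classical argument for a ratio of power series \cite{bk}. As
\[
b_{k+1}-\tfrac79b_k=\tfrac1{18}-\tfrac12\,9^{-k}\ge0,
\]
the unbounded sequence $b_k/\rho^{2k}$ is nondecreasing. Fix
$s\in(0,1)$ and put $\lambda=r(s)$. There is an integer $m\ge0$ such
that $b_k-\lambda\rho^{2k}$ is nonpositive for $k\le m$ and nonnegative
for $k>m$. Hence every term on the right of
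\[
\frac{\psi'(t)-\lambda\rho\phi'(\rho t)}{t^{2m}}
=\sum_{k\ge1}\frac{b_k-\lambda\rho^{2k}}{2k-1}\,t^{2(k-m)-1}
\]
is nondecreasing in $t$. The sum vanishes at $t=s$, so it is nonnegative
for $t\ge s$. That is, $r(t)\ge r(s)$.
\end{IEEEproof}

\subsection{The range $p_{\max}<p\le\frac12$}

Let $U$ be a fair bit, and give $X$ bias $t$ or $-t$ according to its
value. By \eqref{eq:avg}, the constraints of Bound~\ref{bd:in} become
\eqref{eq:region}. So Bound~\ref{bd:in} contains $\cR_p$.

Conversely, let $(R_0,R_1)$ satisfy Bound~\ref{bd:in} for some $(U,X)$.
We already know that $R_0+R_1\le C$. If $p=\frac12$, then $R_0=0$ and
\eqref{eq:region} holds with $t=0$. Otherwise
$0<\rho^2/2\le\phi(\rho)<C<\frac14$, so Lemma~\ref{le:convex} applies.
Let $T$ be the conditional bias of $X$ given $U$, and choose $t\in[0,1]$
with $\phi(\rho t)=\E\phi(\rho T)$. Then
\[
R_0\le\ln2-H(Y_3|U)=\phi(\rho t).
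\]
Averaging the two constraints on $R_1$ and using Jensen's inequality,
\[
R_1\le C-\E\psi(T)=C-\E\gamma(\phi(\rho T))\le C-\psi(t).
\]
This proves Theorem~\ref{th:eval}(b). The crossover parameter used in
\cite{nw} is $(1-t)/2$.

\subsection{The gap to the outer bound}\label{se:gap}

Let $p_{\max}<p<\frac12$ and let $\epsilon>0$ be small. Let $T$ equal
$1-2\epsilon$ with probability $w=\frac1{2(1-\epsilon)}$, and $-1$
otherwise. Since $\E T=0$, we can take a uniform $X$ and variables
$U_1,U_2$, independent given $X$, whose conditional biases are
distributed as $T$ and $-T$ respectively. For both $j$,
\begin{align*}
R_0&:=I(U_j;Y_3)=\E\phi(\rho T),\\
R_1&:=I(X;Y_j|U_j)=wI_1(1-2\epsilon).
\end{align*}
As $\epsilon\to0$ we have $R_0+R_1\to\phi(\rho)<C$. So this pair lies in
Bound~\ref{bd:out} for small $\epsilon$.

Suppose that it also satisfies \eqref{eq:region}. Convexity gives
$R_0\ge\phi(\rho\,\E|T|)$, so $t\ge\E|T|=1-2w\epsilon$. By
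\eqref{eq:avg},
\begin{equation}\label{eq:contra}
wI_1(1-2\epsilon)\le
\tfrac12I_1(1-2w\epsilon)+\tfrac12I_2(1-2w\epsilon).
\end{equation}
However, as $x\to0$,
\begin{equation}\label{eq:asym}
I_1(1-2x)=\tfrac x2\ln\tfrac1x+O(x),\quad I_2(1-2x)=O(x).
\end{equation}
The ratio of the left side of \eqref{eq:contra} to its right side thus
tends to $2$. This contradiction proves Theorem~\ref{th:eval}(c).

\section{Revisiting the capacity region}

\subsection{Tightness for $p\le p_{\max}$ and for $p\ge p_*$}

Take codes of rates $(R_0,R_1)$ whose error probability tends to zero,
and put $V_i=(M_0,Y_3^{i-1})$. By Fano's inequality there is
$\epsilon_n\to0$ such that, for $j=1,2$,
\begin{align}
n(R_0-\epsilon_n)&\le I(M_0;Y_3^n)\le\textstyle\sum_iI(V_i;Y_{3i}),
\label{eq:f0}\\
n(R_1-\epsilon_n)&\le I(X^n;Y_j^n|M_0),\label{eq:f1}\\
n(R_0+R_1-\epsilon_n)&\le\textstyle\sum_iI(X_i;Y_{ji}).\label{eq:f2}
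\end{align}
Averaging \eqref{eq:f2} over $j$ and using \eqref{eq:avg} gives
$R_0+R_1\le C$. This settles the case $p\le p_{\max}$.

Now let $p\ge p_*$, so that $\rho^2\le\frac15$. As a function of the
bias $t\in(-1,1)$, the difference $H(Y_1)-H(Y_3)$ has second derivative
\begin{multline*}
\frac{\rho^2}{1-\rho^2t^2}-\frac1{(1-t)(3+t)}\\
=\frac{\rho^2(3-2t)-1}{(1-\rho^2t^2)(1-t)(3+t)}\le0.
\end{multline*}
It is therefore concave, and by symmetry so is $H(Y_2)-H(Y_3)$. Jensen's
inequality gives
\begin{equation}\label{eq:ln}
I(W;Y_j)\ge I(W;Y_3)\quad\text{if }W\to X\to(Y_j,Y_3).
\end{equation}
This is van Dijk's criterion \cite{vd} for $Y_j$ to be less noisy than
$Y_3$.

We next exchange outputs one at a time, as in \cite{nw2}. Fix $j$ and
let $W_i=(Y_{j,i+1},\dots,Y_{jn})$, with $W_n$ empty. Since
$(V_i,W_i)\to X_i\to(Y_{ji},Y_{3i})$ is a Markov chain, \eqref{eq:ln}
applies conditionally on $V_i$. Hence
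\begin{align*}
H(W_{i-1}|V_i)&=H(Y_{ji}|V_i)+H(W_i|V_i,Y_{ji})\\
&\le H(Y_{ji}|V_i)+H(W_i|V_{i+1}).
\end{align*}
Summing over $i$ gives $H(Y_j^n|M_0)\le\sum_iH(Y_{ji}|V_i)$. Subtracting
$H(Y_j^n|X^n)=\sum_iH(Y_{ji}|X_i)$, we obtain
\begin{equation}\label{eq:single}
I(X^n;Y_j^n|M_0)\le\textstyle\sum_iI(X_i;Y_{ji}|V_i).
\end{equation}
Let $Q$ be an independent uniform index in $\{1,\dots,n\}$, and set
$U=(Q,V_Q)$ and $X=X_Q$. By \eqref{eq:f0}--\eqref{eq:f2} and
\eqref{eq:single}, the pair $(R_0,R_1)$ meets each constraint of
Bound~\ref{bd:in} to within $\epsilon_n$. That bound is the closed set
$\cR_p$, so it contains $(R_0,R_1)$. This proves
Theorem~\ref{th:cap}(a).

\subsection{A better code for $0.21\le p\le0.225$}

Treat two channel uses as one, with input $\mathbf X=(X_1,X_2)$ and
outputs $\mathbf Y_1,\mathbf Y_2,\mathbf Y_3$. The idea is to replace two
independent biased bits, some of the time, by one fair bit sent twice.
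For a suitable bias, the repeated bit carries more information to $Y_1$
and $Y_2$ and produces no more entropy at $Y_3$.

Put $\tau=\rho/\sqrt2$ and $q=\tau^2/(1+\tau^2)$. Let $U$ take the values
$0,+,-$ with probabilities $q,\frac{1-q}2,\frac{1-q}2$.
\begin{itemize}
\item Given $U=0$, let $X_1=X_2$ be a fair bit.
\item Given $U=\pm$, let $X_1$ and $X_2$ be independent, with biases
$\pm\tau$ and $\mp\tau$.
\end{itemize}
The signs $2X_1-1$ and $2X_2-1$ have mean zero, and their product has
mean $q-(1-q)\tau^2=0$. So $\mathbf X$ is uniform on $\{0,1\}^2$. It
follows that $H(\mathbf Y_3)=2\ln2$ and that, for $j=1,2$,
\begin{equation}\label{eq:t2}
I(\mathbf X;\mathbf Y_j)=2C.
\end{equation}

Given $U=\pm$, the entropy of $\mathbf Y_3$ is
$2\ln2-2\phi(\rho\tau)$. Given $U=0$, its two bits are fair and differ
with probability $2p(1-p)=\frac{1-\rho^2}2$, so its entropy is
$2\ln2-\phi(\rho^2)$. Thus
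\begin{equation}\label{eq:t0}
I(U;\mathbf Y_3)=q\,\phi(\rho^2)+2(1-q)\phi(\rho\tau).
\end{equation}

Given $U=\pm$, the mutual information between $\mathbf X$ and
$\mathbf Y_j$ is $I_1(\tau)+I_2(\tau)=2C-2\psi(\tau)$. Given $U=0$, it is
$2C-d$, where $d$ is the mutual information between the two bits of
$\mathbf Y_j$. Up to relabeling, these bits have joint law
$(1,1,1,5)/8$, and the product of their marginals is $(1,3,3,9)/16$.
Hence
\[
d=\tfrac18\ln2+\tfrac14\ln\tfrac23+\tfrac58\ln\tfrac{10}9
=\tfrac18\ln\tfrac{800000}{531441}
\]
and, for $j=1,2$,
\begin{equation}\label{eq:t1}
I(\mathbf X;\mathbf Y_j|U)=2C-qd-2(1-q)\psi(\tau).
\end{equation}

\begin{claim}\label{cl:num}
For $0.21\le p\le0.225$,
\[
\phi(\rho^2)\ge2\phi(\rho\tau),\qquad d<2\psi(\tau),\qquad
\phi(\rho\tau)<\psi(\tau).
\]
\end{claim}

The Appendix derives these inequalities from \eqref{eq:series}. By the
last two,
\[
\delta=\min\big\{q\big(\psi(\tau)-\tfrac d2\big),\
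\psi(\tau)-\phi(\rho\tau)\big\}>0.
\]
Set
\[
R_0=\phi(\rho\tau),\qquad R_1=C-\psi(\tau)+\delta.
\]
By \eqref{eq:t2}--\eqref{eq:t1} and Claim~\ref{cl:num}, the pair
$(2R_0,2R_1)$ lies in Bound~\ref{bd:in} for the two-letter channel. So
$(R_0,R_1)$ is in the capacity region of the original channel. It is not
in $\cR_p$, because the first inequality of \eqref{eq:region} would
require $t\ge\tau$ and the second $t<\tau$. With
Theorem~\ref{th:eval}(b), this proves Theorem~\ref{th:cap}(b).

For illustration, take $p=0.215$, so that $R_0\approx0.02663$ nats. The
largest $R_1$ allowed by Bound~\ref{bd:in} is about $0.18808$, and the
code above achieves about $0.18837$.

\begin{remark}
The faulty step in \cite[Section~III]{nw} is the following. The codebook
there is made invariant under complementation. This shows that, after
relabeling the auxiliary variable, $(U_2,X)$ has the law of $(U_1,1-X)$.
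Complementing $X$ exchanges the two skew-symmetric channels, so the
valid conclusion is
\[
I(X;Y_2|U_2)=I(X;Y_1|U_1).
\]
The converse in \cite{nw} uses $I(X;Y_2|U_2)=I(X;Y_2|U_1)$ instead, and
this does not follow. The variables of Section~\ref{se:gap} have the
stated symmetry, yet \eqref{eq:asym} gives
$I(X;Y_2|U_2)\sim\frac\epsilon4\ln\frac1\epsilon$ and
$I(X;Y_2|U_1)=O(\epsilon)$.
\end{remark}

\appendix

\subsection{Proof of Claim~\ref{cl:num}}

Write $z=\rho^2$, so that $0.3025\le z\le0.3364$ and $\tau^2=z/2$. Note
that $b_1=\frac13$ and $b_2=\frac7{27}$.

The first inequality holds term by term in \eqref{eq:series}, because
$2(\rho\tau)^{2k}=2^{1-k}z^{2k}\le z^{2k}$.

For the second, $\frac{800000}{531441}<1.5\times1.004$ gives
\[
d<\tfrac18(\ln1.5+0.004)<0.0512,
\]
while the first two terms of \eqref{eq:series} give
\[
2\psi(\tau)\ge\frac z6+\frac{7z^2}{648}>0.0504+0.0009=0.0513.
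\]

For the third, $b_k>\frac14>z^k$ for $k\ge2$, so dropping the terms with
$k\ge3$ gives
\[
\psi(\tau)-\phi(\rho\tau)\ge\frac{\tau^2}2
\left[\frac13-z+\frac z{12}\Big(\frac7{27}-z^2\Big)\right].
\]
The bracket exceeds $-0.0031+\frac{0.3\times0.14}{12}=0.0004$, so it is
positive. \hfill$\blacksquare$

\end{document}
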